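\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Hel}{\mathcal{H}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Weighted likelihood fitting of wrapped models for $p$-torus data: finite sample efficiency and robustness, uniformly in the concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study weighted likelihood estimating equations for wrapped elliptical models on the $p$-torus. The available theorem on their consistency and efficiency concerns a fixed parameter, a fixed bandwidth and clean data, and it assumes a definiteness condition that cannot hold on the torus. We remove this condition and prove a finite sample linear expansion of the estimator. It holds for data dependent bandwidths and under adversarial contamination, with constants that do not deteriorate as the model concentrates. The equations can have infinitely many roots, and we give a rule that selects the right one. Sharp limits to uniform efficiency are found for the tails of the model, the number of outliers, the smallest eigenvalue of the scatter matrix and the use of unwrapped data.
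\end{abstract}

\section{Introduction}

Torsion angles of proteins, or wind directions recorded at several sites, are vectors of angles and hence points of the torus $\T^p=(\R/2\pi\Z)^p$ \citep{MJ}. A standard way to model them is to reduce a linear random vector modulo $2\pi$. If $Z$ has the spherical density $g(|z|^2)$ on $\R^p$, then $Y=\mu+\Sigma^{1/2}Z \bmod 2\pi$ has density
\[
m^\circ(y;\theta)=(\det\Sigma)^{-1/2}\sum_{j\in\Z^p}g\big(|\Sigma^{-1/2}(y+2\pi j-\mu)|^2\big),
\]
where $\theta=(\mu,\Sigma)$ ranges over $\Theta=\T^p\times\{\Sigma\succ0\}$. A standard normal $Z$ gives the wrapped normal (WN) model.

For a fixed $\theta$ the score is bounded, so that even maximum likelihood has bounded influence. Outliers do their harm when the data are concentrated: one misplaced angle can add about $1/n$ to an estimated variance, however small the true variance is. Errors should therefore be measured relative to the dispersion and bounded uniformly in it, as advocated by \citet{KG}. Efficiency under diverging concentration has been studied on spheres by \citet{PV}.

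Weighted likelihood estimating equations (WLEE) multiply each score by a function of a Pearson residual \citep{L,BL}. \citet{MBL} introduced them for continuous models and established their efficiency at a fixed parameter. Later variants are tied to minimum disparity estimation \citep{KB}, to Mahalanobis distances \citep{AG} and to data depth \citep{ABBK}. The method was brought to multivariate wrapped models by \citet{SAG}.

The closest work is that of \citet{AGS}, henceforth AGS. Their Theorems 1 and 2 and Corollary 1(i) state that a root of the WLEE on the torus, if it exists, is unique, strongly consistent and asymptotically efficient. The parameter and the bandwidth are fixed and there are no outliers. The proof uses a lower bound on the density, which excludes high concentration. It also assumes that the Jacobian of the weighted score is positive definite for all $y$ and $\theta$, an assumption retained by \citet{BGA}. We show in Section~\ref{sec:roots} that this assumption fails for every model considered here, and that the WLEE can have infinitely many roots.

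The main contribution of this paper is a theorem that needs neither assumption and has a stronger conclusion (Theorems~\ref{th:main} and~\ref{th:sel}). A root exists, it is unique in a neighborhood of fixed relative size, and it can be recognized from the data. It differs from the efficient linear statistic of the \emph{clean} sample by a remainder that we bound for finite $n$. For the WN model, with a bandwidth comparable to $\Sigma$ and a fraction $\epsilon$ of adversarial outliers, the bound is $C\eta\log(e/\eta)$ with probability $1-Ce^{-t}$, where $\eta=\epsilon+(t+\log^{p/2}n)/n$. The constant stays bounded as $\Sigma$ shrinks. We then determine how far efficiency is uniform in the concentration.
\begin{itemize}
\item For the wrapped Student model it is uniform if and only if the degrees of freedom exceed $p$.
\item For the WN model it survives $k_n$ arbitrary outliers if and only if $k_n=o(\sqrt n/\log n)$.
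\item Eigenvalues of $\Sigma$ as small as $e^{-cn}$ are allowed. For $p\ge2$, no estimator is uniformly consistent down to $e^{-Cn}$.
\item For the WN model with $\Sigma=\sigma^2I_p$, the threshold for efficient fitting from unwrapped data is $\sigma^2=\pi^2/\log n$.
\end{itemize}
The third item quantifies an obstruction found by \citet{CJ}. They used integer shears to rule out uniformly consistent estimation in the full WN family, and restored it with a fixed lower bound on $\Sigma$.

We only treat weights evaluated on the torus, and not the two other types of residuals in AGS. The dimension is fixed, and no claim is made about the numerical size of the constants or about computing time.

Section~\ref{sec:lik} collects bounds on the likelihood, and Section~\ref{sec:out} bounds on the Pearson residuals. The estimator is defined in Section~\ref{sec:fit} and its properties are proved in Section~\ref{sec:prop}.

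\section{Likelihood of wrapped elliptical models}
\label{sec:lik}

We make two assumptions on the generator.
\begin{itemize}
\item[(A1)] $g$ is positive, decreasing and $C^3$ on $[0,\infty)$. For some $\beta\in[0,1]$ and $L\ge1$, we have $g(x)\le L\exp(-x^\beta/L)$ and $|(\log g)^{(k)}(x)|\le L(1+x)^{\beta-k}$ for $k=1,2,3$.
\item[(A2)] $\E e^{i\xi^\top Z}=\phi(|\xi|)$, where $\phi$ is $C^1$ and $\phi'<0$ on $(0,\infty)$.
\end{itemize}
Since $\phi$ vanishes at infinity, (A2) implies $\phi>0$. Every normal scale mixture satisfies (A2). Both assumptions hold for the normal ($\beta=1$), symmetric hyperbolic ($\beta=1/2$) and Student ($\beta=0$) generators.

Let $|\cdot|$ denote the Euclidean or Frobenius norm. Each $\Gamma\succ0$ defines a metric on $\Theta$ by
\[
\|\theta-\theta'\|_\Gamma^2=\min_{j\in\Z^p}|\Gamma^{-1/2}(\mu-\mu'+2\pi j)|^2+|\Gamma^{-1/2}(\Sigma-\Sigma')\Gamma^{-1/2}|^2 .
\]
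Fix any $\rho_*>0$ and put
\[
\rho(\Sigma)=\min_{j\in\Z^p\setminus\{0\}}|2\pi\Sigma^{-1/2}j|,\qquad \Theta_*=\{\theta:\rho(\Sigma)\ge\rho_*\}.
\]
This set excludes very diffuse models. It contains all $\Sigma\preceq(2\pi/\rho_*)^2I_p$, however small or ill conditioned. Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on $p$, $g$, $\rho_*$, and on the weight function $w$ and the number $B\ge1$ that appear below.

Let $\theta_0=(\mu_0,\Sigma_0)\in\Theta_*$ be the true value and $S=\Sigma_0^{1/2}$. We use the coordinates
\[
\tau=(b,T),\qquad\theta(\tau)=\big(\mu_0+Sb,\ S(I_p+T)S\big),
\]
with $T$ symmetric. When $b$ is the shortest possible choice, $|\tau|=\|\theta(\tau)-\theta_0\|_{\Sigma_0}$; this is automatic if $|\tau|<\rho_*/2$. Put $\Lambda=2\pi S^{-1}\Z^p$ and let $\Lambda_y=S^{-1}(y-\mu_0)+\Lambda$ be the set of standardized unwrappings of $y$. Then
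\[
m_\tau(y):=m^\circ(y;\theta(\tau))=\frac1{\det S}\sum_{z\in\Lambda_y}f_\tau(z),\qquad f_\tau(z)=\frac{g(q_\tau(z))}{\det(I_p+T)^{1/2}},
\]
where $q_\tau(z)=(z-b)^\top(I_p+T)^{-1}(z-b)$. The score is $u_\tau=\nabla_\tau\log m_\tau$, its derivatives in $\tau$ are $\dot u_\tau$ and $\ddot u_\tau$, and the Fisher information is $\I=\E u_0(Y)u_0(Y)^\top$. Finally, let
\[
d(y)=\min_{z\in\Lambda_y}|z|,\qquad V(y)=(1+d(y)^2)^\beta,\qquad v(z)=(1+|z|^2)^\beta .
\]
The next two lemmas are proved in Appendices~\ref{app:a} and~\ref{app:b}.

\begin{lemma}\label{le:score}
For $|\tau|\le1/2$ we have $|u_\tau|\le CV$, $|\dot u_\tau|\le CV^2$, $|\ddot u_\tau|\le CV^3$ and $|\nabla_\tau\log f_\tau|\le Cv$. If $\beta>0$, then $ce^{-CV}\le m_\tau\det S\le Ce^{-cV}$. Moreover $\E e^{cV(Y)}\le C$, $\E u_0(Y)=0$ and $\E\dot u_0(Y)=-\I$.
\end{lemma}

\begin{lemma}\label{le:info}
The eigenvalues of $\I$ lie in $[c,C]$. Let $\chi_k(\theta)=e^{ik^\top\mu}\phi(\sqrt{k^\top\Sigma k})$, $k\in\Z^p$, be the trigonometric moments. If $\theta\in\Theta$ satisfies $|\chi_k(\theta)-\chi_k(\theta_0)|\le\gamma\le c$ for all $k$ with $k^\top\Sigma_0k\le C$, then $\|\theta-\theta_0\|_{\Sigma_0}\le C\gamma$.
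\end{lemma}

\section{Outlyingness and Pearson residuals}
\label{sec:out}

The clean observations $Y_i=\mu_0+SZ_i\bmod2\pi$, $i\le n$, are i.i.d., with empirical measure $P_n^0$. An \emph{$\epsilon$-contaminated sample} is any $y_1,\dots,y_n$ such that $y_i\ne Y_i$ for at most $\epsilon n$ indices. The replacements may depend on all the $Y_i$. Its empirical measure is $P_n$, and we write $P\psi=\int\psi\,dP$.

Let $\varphi_H$ be the $N_p(0,H)$ density and $K_H$ its wrapped version. Other kernels are considered in Remark~\ref{re:kernel}. The Pearson residual is
\[
\delta_n(y;\theta)=\frac{(K_H*P_n)(y)}{(K_H*m^\circ(\cdot;\theta))(y)}-1,
\]
and the weight of $y$ is $w(\delta_n(y;\theta))$. We work on a logarithmic scale, with $s_\tau(y)=\log\{1+\delta_n(y;\theta(\tau))\}$ and $W(s)=w(e^s-1)$.
\begin{itemize}
\item[(A3)] $W:\R\to[0,1]$ is Lipschitz and $W(0)=1$. For some $a\in(0,1]$, we have $W(s)\le Le^{-as}$ and, almost everywhere, $|W'(s)|\le L\min\{1,|s|,e^{-as}\}$.
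\end{itemize}
This holds with $a=1/2$ for the Hellinger weights $[1-(1-e^{-s/2})^2]^+$, the symmetric chi-squared weights $\cosh^{-2}(s/2)$ and the generalized Kullback--Leibler weights $e^{-s}[1+\gamma^{-1}\log(1+\gamma(e^s-1))]^+$, $0<\gamma\le1$. It implies $1-W(s)\le L\min(s^2,1)$. Assumptions (A1)--(A3) are in force from now on.

At high concentration the residuals are not uniformly small, because isolated points in the tails have large residuals. We replace uniform convergence by two inequalities that hold for every data set. They rest on a periodic version of the covering lemma of kernel regression \citep{DK}.

\begin{lemma}\label{le:cover}
If $H/2\preceq G\preceq2H$ and $\psi\ge0$, then
$P_n\{(K_G*\psi)/(K_H*P_n)\}\le C\int_{\T^p}\psi$.
\end{lemma}

\begin{proof}
Let $\tilde P$ be the periodic extension of $P_n$ to $\R^p$. By Fubini's theorem it is enough to bound, for each $y$,
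\[
\int_{\R^p}\frac{\varphi_G(x-y)}{(\varphi_H*\tilde P)(x)}\,d\tilde P(x).
\]
On the cell $Q_j=y+H^{1/2}(j+[0,1)^p)$, the denominator is at least $\varphi_H(0)e^{-p/2}\tilde P(Q_j)$ and the numerator is at most $2^{p/2}\varphi_H(0)\exp\{-(|j|-\sqrt p)_+^2/4\}$. Summing over $j\in\Z^p$ gives a bound that depends only on $p$.
\end{proof}

Write $\Hel(F,F')=\int(\sqrt F-\sqrt{F'})^2$ and $D=P_n\min(s_0^2,1)$. Part (i) below bounds the amount of down-weighting for all larger bandwidths at once. Part (ii) shows that the weighted sample has light tails, wherever the outliers are.

\begin{lemma}\label{le:det}
For every data set:
\begin{enumerate}
\item[(i)] if $H\succeq2H_0\succ0$, then $D\le C\,\Hel(K_{H_0}*P_n,K_{H_0}*m_0)$;
\item[(ii)] if $H\preceq B\Sigma_0$, then $P_ne^{cV-s_0}\le C$, and $|\nabla_\tau s_\tau|\le CV$ for $|\tau|\le1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $G=H-H_0$ and $\psi=(\sqrt{K_{H_0}*P_n}-\sqrt{K_{H_0}*m_0})^2$. We have $K_H=K_G*K_{H_0}$, and $(\sqrt x-\sqrt{x'})^2$ is jointly convex. Hence
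\[
\min(s_0^2,1)\le C(1-e^{-s_0/2})^2=C\frac{(\sqrt{K_H*P_n}-\sqrt{K_H*m_0})^2}{K_H*P_n}\le C\frac{K_G*\psi}{K_H*P_n},
\]
and Lemma~\ref{le:cover} applies.

(ii) From $d(y)\le d(y-x)+|S^{-1}x|$ and $\beta\le1$ we get
\begin{equation}\label{eq:V}
V(y)\le2V(y-x)+2B\,x^\top H^{-1}x .
\end{equation}
For $c\le1/(8B)$ this gives $e^{cV}(K_H*m_0)\le2^{p/2}K_{2H}*(e^{cV}m_0)$. Lemmas~\ref{le:cover} and~\ref{le:score} yield the first claim.

Next, $|\nabla s_\tau|\le C\,K_H*(Vm_\tau)/(K_H*m_\tau)$, which settles the case $\beta=0$. If $\beta>0$, Lemma~\ref{le:score} and (\ref{eq:V}), with $y$ and $y-x$ exchanged, give $K_H*(e^{cV}m_\tau)\le C/\det S$ and $K_H*m_\tau\ge ce^{-CV}/\det S$. The ratio of the left-hand sides is at most $Ce^{CV}$, and Jensen's inequality concludes the proof.
\end{proof}

For $t\ge1$ and $0<h\le1$, put $x_n=1/(nh^p)$ and
\begin{equation}\label{eq:eta}
\alpha(x)=\int_{\R^p}\min\{g(|z|^2),x\}\,dz,\qquad
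\eta=\epsilon+\frac tn+\min\Big\{\alpha(x_n),\frac{x_n}{\det S}\Big\}.
\end{equation}
As $x\to0$, $\alpha(x)\to0$. Splitting the integral at a suitable radius shows that $\alpha(x)=O(x\log^{p/(2\beta)}(1/x))$ if $\beta>0$.

\begin{lemma}\label{le:hel}
Let $K=K_{h^2\Sigma_0/2}$. With probability at least $1-e^{-t}$, every $\epsilon$-contaminated sample satisfies $\Hel(K*P_n,K*m_0)\le C\eta$.
\end{lemma}

\begin{proof}
Put $F_n=K*P_n^0$ and $F=K*m_0$. Since $\Hel(K*P_n,F_n)\le2\epsilon$ and $\sqrt\Hel$ is a metric, it suffices to bound $\Hel(F_n,F)$. By (\ref{eq:pack}) in Appendix~\ref{app:a}, $K\le Ch^{-p}/\det S$. Thus $\operatorname{var}F_n\le\gamma F$ with $\gamma=Cx_n/\det S$.

Let $\alpha_1=\int_{\T^p}\min(F,\gamma)$. Clearly $\alpha_1\le(2\pi)^p\gamma$. By subadditivity, also $\alpha_1\le\int_{\R^p}\min(F^*,Cx_n)$, where $F^*$ is the density of $Z+hN/\sqrt2$ and $N$ is an independent standard normal vector. Let $R\ge0$ be the radius of the ball $\{g(|z|^2)>x_n\}$, so that $\alpha(x_n)=x_n\operatorname{vol}(|z|\le R)+\Pr(|Z|>R)$. As $g(x)\ge g(0)e^{-Lx}$, we have $\Pr(|N|>\sqrt{2L}R)\le C\Pr(|Z|>R)$. Splitting the last integral at radius $(1+\sqrt{2L})R$ gives $\alpha_1\le C\alpha(x_n)$. Hence $\alpha_1\le C\eta$.

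For $\omega>0$ define
\[
U=\sup\Big\{\int\psi\,(F_n-F):\ |\psi|\le1,\ \int\psi^2F\le\omega\Big\}.
\]
The Cauchy--Schwarz inequality on $\{F>\gamma\}$, and $|\psi|\le1$ elsewhere, give $\E U\le\sqrt{\omega\alpha_1}+2\alpha_1$. Now $U$ is the supremum of $P_n^0-\E$ over the functions $K*\psi$. These form a separable class, are bounded by one and have variance at most $\omega$. For such a class, the inequality of \citet{B} states that, with probability at least $1-e^{-t}$,
\[
U\le\E U+\sqrt{2(\omega+4\E U)t/n}+2t/(3n).
\]
This is at most $\omega$ if $\omega=C(\alpha_1+t/n)$ with $C$ large.

Let $\delta=F_n/F-1$ and let $\psi$ be $\delta$ truncated to $[-1,1]$. Then $A:=\int\min(\delta^2,|\delta|)F=\int\psi(F_n-F)$ and $\int\psi^2F\le A$. If $A>\omega$, the function $\psi\sqrt{\omega/A}$ would give $U\ge\sqrt{\omega A}>\omega$. Therefore $\Hel(F_n,F)\le A\le\omega$.
\end{proof}

\section{Robust fitting by weighted likelihood}
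\label{sec:fit}

The WLEE of AGS are $\sum_iw(\delta_n(y_i;\theta))\nabla_\theta\log m^\circ(y_i;\theta)=0$. Their roots do not depend on the parametrization, and in our coordinates they read
\begin{equation}\label{eq:wlee}
\Psi(\tau):=P_n\{W(s_\tau)u_\tau\}=0 .
\end{equation}

\subsection{Multiple roots}
\label{sec:roots}

At $\theta_0$ the population residual vanishes, while $w(0)=1$ and $w'(0)=0$. So the Jacobian that Lemma 2 of AGS requires to be definite equals, at $\theta_0$, the Hessian of $\log m^\circ(y;\theta)$. Its $(\mu_1,\mu_1)$ entry is $\partial^2\log m^\circ/\partial y_1^2$, which integrates to zero over a period. It cannot be definite for all $y$, with either sign. The conclusion of global uniqueness fails as well.

\begin{proposition}\label{pr:roots}
Consider the WN model with $p\ge2$, fixed $\theta_0$ and $H$, and no contamination. Almost surely, for all large $n$, the WLEE have infinitely many roots, and the likelihood is unbounded on the set of roots.
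\end{proposition}

\begin{proof}
Put $w_i^*=w((2\pi)^p(K_H*P_n)(y_i)-1)$. Almost surely $K_H*P_n$ converges uniformly to a continuous density, which takes the value $(2\pi)^{-p}$ somewhere. So, for large $n$, at least $p+1$ of the $w_i^*$ are positive. Fix such an $n$ and choose $z_1,\dots,z_n\in\R^p$ with $w^*$-weighted mean $0$ and covariance $I_p$. The weighted average of $\log f_\tau(z_i)$ is a constant plus $-|b|^2/2-|T|^2/4+O(|\tau|^3)$. Hence $\tau^\top\sum_iw_i^*\nabla\log f_\tau(z_i)<0$ on a small sphere $|\tau|=r_0\le1/2$.

In this proof, center the coordinates at $(0,\sigma^2I_p)$. As $\sigma\to0$, $u_\tau(\sigma z_i)\to\nabla\log f_\tau(z_i)$ uniformly in $|\tau|\le r_0$. So for small $\sigma$ we have $\tau^\top\sum_iw_i^*u_\tau(\sigma z_i)<0$ on the sphere.

Let $U\in GL_p(\Z)$ be the companion matrix of $x^p-x-1$. No eigenvalue $\zeta$ has modulus one: $|1+\zeta|=1$ would force $\zeta=e^{\pm2\pi i/3}$, and then $1+\zeta$ is not a power of $\zeta$. A toral automorphism with no root of unity among its eigenvalues is ergodic \citep[Chapter 1]{W}. This applies to $(y_i)\mapsto(Uy_i)$ on $\T^{pn}$, so almost every orbit visits every nonempty open set infinitely often. Thus $U^ly_i\to\sigma z_i$ for all $i$, along some sequence $l\to\infty$.

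Write $\theta(\tau)=(\mu,\Sigma)$ and set $\theta_l(\tau)=(U^{-l}\mu,U^{-l}\Sigma(U^{-l})^\top)$. Then $m^\circ(y;\theta_l(\tau))=m_\tau(U^ly)$. The $k$th trigonometric moment of the smoothed model has modulus at most $\exp\{-k^\top Hk/2-\sigma^2|(U^{-l})^\top k|^2/4\}$. For $k\ne0$ this tends to zero, because the integer vectors $(U^{-l})^\top k$ are distinct. So the smoothed model tends to $(2\pi)^{-p}$ and the weights tend to $w_i^*$, uniformly in $\tau$.

For large $l$ in the sequence, the continuous field $\sum_iw(\delta_n(y_i;\theta_l(\tau)))u_\tau(U^ly_i)$ therefore points inward on the sphere. By Brouwer's theorem it vanishes inside. The scatter matrices of these roots are unbounded in $l$. Their likelihood is at least $\sigma^{-np}$ times a positive number that does not depend on $\sigma$.
\end{proof}

\subsection{Initialization}

The likelihood thus cannot be used to choose among the roots. We use the classical device of taking the root nearest to a preliminary estimate \citep[Section 6.4]{LC}. Let
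\[
Q_n(\theta)=\sup_{k\in\Z^p}\big\{|P_ne^{ik^\top y}-\chi_k(\theta)|-e_n(k)\big\},\qquad e_n(k)^2=\frac{4(p+1)\log(1+|k|)}n,
\]
and let $\tilde\theta=(\tilde\mu,\tilde\Sigma)$ satisfy $Q_n(\tilde\theta)\le\inf_\Theta Q_n+1/n$. Put $\kappa(\Sigma)=\log(2+|\Sigma^{-1}|)$.

\begin{lemma}\label{le:init}
Let $\gamma=\epsilon+\sqrt{(t+\kappa(\Sigma_0))/n}\le c$. With probability at least $1-Ce^{-t}$, every $\epsilon$-contaminated sample gives $\|\tilde\theta-\theta_0\|_{\Sigma_0}\le C\gamma$.
\end{lemma}

\begin{proof}
By Hoeffding's inequality, $|P_n^0e^{ik^\top y}-\chi_k(\theta_0)|$ exceeds $e_n(k)+2\sqrt{t/n}$ with probability at most $4e^{-t}(1+|k|)^{-p-1}$, which is summable in $k$. Outside these events $Q_n(\theta_0)\le2\epsilon+2\sqrt{t/n}$, and so
\[
|\chi_k(\tilde\theta)-\chi_k(\theta_0)|\le4\epsilon+4\sqrt{t/n}+1/n+2e_n(k).
\]
If $k^\top\Sigma_0k\le C$, then $\log(1+|k|)\le C\kappa(\Sigma_0)$. Apply Lemma~\ref{le:info}.
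\end{proof}

\subsection{Bandwidth and root selection}

Call $H$ \emph{admissible} if $h^2\Gamma\preceq H\preceq B\Gamma$ for $\Gamma=\tilde\Sigma$ or for $\Gamma=\Sigma_0$. The first condition can be checked from the data. The second covers any fixed $H$ when $\theta_0$ is fixed. An admissible $H$ may be chosen by any measurable rule, such as monitoring the weights as AGS recommend.

Given $H$, the weighted likelihood estimator (WLE) $\hat\theta$ is the root of the WLEE nearest to $\tilde\theta$ in $\|\cdot\|_{\tilde\Sigma}$. If there is no unique nearest root, set $\hat\theta=\tilde\theta$. The definition does not involve $\rho_*$.

\section{Properties}
\label{sec:prop}

\subsection{Finite sample behavior}

Recall $\eta$ from (\ref{eq:eta}) and put $\ell(\eta)=\min\{\log(e/\eta),\sup V\}$. In particular $\ell=1$ when $\beta=0$.

\begin{theorem}[Linear expansion]\label{th:main}
There are $r,c,C>0$, depending only on $(p,g,w,\rho_*,B)$, with the following property. Let $\theta_0\in\Theta_*$, $t\ge1$, $0<h\le1$ and $\eta\le c$. With probability at least $1-Ce^{-t}$, simultaneously for all $\epsilon$-contaminated samples and all $H$ with $h^2\Sigma_0\preceq H\preceq B\Sigma_0$, the WLEE have exactly one root $\theta(\hat\tau)$ in $\{\|\theta-\theta_0\|_{\Sigma_0}\le r\}$, and
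\begin{equation}\label{eq:main}
\Big|\hat\tau-\frac1n\sum_{i=1}^n\I^{-1}u_0(Y_i)\Big|\le C\eta\,\ell(\eta),\qquad|\hat\tau|\le C\Big\{\sqrt{t/n}+\eta\,\ell(\eta)\Big\}.
\end{equation}
\end{theorem}

\begin{proof}
Let $c_1$ be an exponent for which $\E e^{c_1V}\le C$ and $P_ne^{c_1V-s_0}\le C$, as in Lemmas~\ref{le:score} and~\ref{le:det}. Put
\[
M=\min\{3(ac_1)^{-1}\log(e/\eta),\ \sup V\},\qquad J=1\{V\le M\},\qquad\bar J=1-J .
\]
Either $\bar J\equiv0$ or $e^{-ac_1M/3}\le\eta$. Also $M\le C\ell(\eta)$ and $(1+M)^4\eta\le C\sqrt\eta$.

\emph{Step 1: the event.} With probability at least $1-Ce^{-t}$, the conclusion of Lemma~\ref{le:hel} holds and
\begin{gather}
|P_n^0u_0|\le C\sqrt{t/n},\qquad P_n^0(V\bar J)\le C\eta,\label{eq:e1}\\
|P_n^0(\dot u_0J)+\I|\le C\sqrt\eta,\qquad P_n^0(V^4J)\le C.\label{eq:e2}
\end{gather}
The first bound is Bernstein's inequality for subexponential variables, as $t\le n$. The second follows from the exponential Markov inequality, since $\E\exp(c_1V\bar J/2)\le1+C\eta$. For (\ref{eq:e2}), Bernstein's inequality for bounded variables gives deviations of at most $C\{\sqrt{t/n}+(1+M)^4t/n\}$, and $|\E(\dot u_0J)+\I|\le C\E(V^2\bar J)\le C\eta$.

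This event depends only on the clean sample, and the rest of the proof is deterministic. Contamination changes the averages in (\ref{eq:e2}) by at most $C(1+M)^4\epsilon$, so (\ref{eq:e2}) also holds for $P_n$. Lemma~\ref{le:det}(i) gives $D\le C\eta$. By Jensen's inequality $P_ne^{a(c_1V-s_0)}\le C$, whence
\begin{equation}\label{eq:tail}
P_n\big(V^2e^{-as_0+ac_1V/3}\bar J\big)\le C\eta .
\end{equation}

\emph{Step 2: the value at the origin.} Put $\psi_\tau=W(s_\tau)u_\tau$. Then
\[
\Psi(0)-P_n^0u_0=(P_n-P_n^0)(u_0J)-P_n^0(u_0\bar J)-P_n\{(1-W(s_0))u_0J\}+P_n(\psi_0\bar J).
\]
The four terms are bounded by $CM\epsilon$, $C\eta$, $CMD$ and, by (\ref{eq:tail}), $C\eta$. Therefore
\begin{equation}\label{eq:zero}
|\Psi(0)-P_n^0u_0|\le C\eta\,\ell(\eta),\qquad|\Psi(0)|\le C\sqrt\eta .
\end{equation}

\emph{Step 3: increments.} Let $|\tau|,|\tau'|\le r'\le r<\min(1,\rho_*)/2$. By Lemma~\ref{le:det}(ii), $s_\tau$ and $s_{\tau'}$ lie within $Cr'V$ of $s_0$, and $|s_\tau-s_{\tau'}|\le CV|\tau-\tau'|$. Write
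\[
\psi_\tau-\psi_{\tau'}=\{W(s_\tau)-W(s_{\tau'})\}u_\tau+W(s_{\tau'})(u_\tau-u_{\tau'}).
\]
If $r$ is small enough, (A3) and Lemma~\ref{le:score} give the two bounds
\begin{align*}
|\psi_\tau-\psi_{\tau'}-\dot u_0(\tau-\tau')|&\le CV^2\{\min(|s_0|,1)+r'V\}\,|\tau-\tau'|,\\
|\psi_\tau-\psi_{\tau'}|&\le CV^2e^{-as_0+ac_1V/3}\,|\tau-\tau'| .
\end{align*}
Where $J=1$ we use the first, together with (\ref{eq:e2}) and $P_n\{V^2J\min(|s_0|,1)\}\le\{D\,P_n(V^4J)\}^{1/2}$. Where $J=0$ we use the second and (\ref{eq:tail}). We obtain
\begin{equation}\label{eq:lip}
|\Psi(\tau)-\Psi(\tau')+\I(\tau-\tau')|\le C(\sqrt\eta+r')\,|\tau-\tau'|,
\end{equation}
with a constant that does not increase when $r$ is reduced.

\emph{Step 4: the root.} Choose $r$ small and then $c$ small. By Lemma~\ref{le:info}, (\ref{eq:zero}) and (\ref{eq:lip}), the map $\tau\mapsto\tau+\I^{-1}\Psi(\tau)$ is $1/2$-Lipschitz on $\{|\tau|\le r\}$ and moves the origin by at most $r/2$. It has a unique fixed point $\hat\tau$ in this ball, and
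\begin{equation}\label{eq:inv}
|\tau-\hat\tau|\le2|\I^{-1}\Psi(\tau)|\qquad\text{for }|\tau|\le r .
\end{equation}
In particular $|\hat\tau|\le C|\Psi(0)|\le C\sqrt\eta$. Applying (\ref{eq:lip}) to $\hat\tau$ and $0$ with $r'=|\hat\tau|$ yields
\begin{equation}\label{eq:lin}
|\hat\tau-\I^{-1}\Psi(0)|\le C\sqrt\eta\,|\Psi(0)|\le C\eta .
\end{equation}
Together with (\ref{eq:e1}) and (\ref{eq:zero}), this proves (\ref{eq:main}).
\end{proof}

\begin{theorem}[The selected root]\label{th:sel}
Let $\theta_0\in\Theta_*$, $\eta\le c$ and $\kappa(\Sigma_0)\le cn$. With probability at least $1-Ce^{-t}$, simultaneously for all $\epsilon$-contaminated samples and all admissible $H$, the WLE is a root of the WLEE and its coordinates $\hat\tau$ satisfy (\ref{eq:main}).
\end{theorem}

\begin{proof}
Apply Theorem~\ref{th:main} with $h/\sqrt2$ and $2B$, which multiplies $\eta$ by at most $2^{p/2}$. For small $c$, both its root and, by Lemma~\ref{le:init}, $\tilde\theta$ lie within $r/10$ of $\theta_0$ in $\|\cdot\|_{\Sigma_0}$. Then $\Sigma_0/2\preceq\tilde\Sigma\preceq2\Sigma_0$. So every admissible $H$ is covered, and the two metrics differ by a factor of at most two. In $\|\cdot\|_{\tilde\Sigma}$, this root is within $0.4r$ of $\tilde\theta$, whereas every other root is at distance at least $0.45r$.
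\end{proof}

\subsection{Asymptotic distribution}

We now let $\epsilon$, $h$ and $\theta_0$ depend on $n$, with $B$ fixed. The WLE is called \emph{efficient} if
\begin{equation}\label{eq:eff}
\sqrt n\,\I^{1/2}\hat\tau\stackrel d\to N(0,I_{p(p+3)/2}).
\end{equation}
For fixed $\theta_0$, this is the usual statement that $\sqrt n(\hat\theta-\theta_0)$ is asymptotically normal with the inverse information as covariance.

\begin{corollary}\label{co:eff}
The following hold for any admissible bandwidths and any $\epsilon$-contamination.
\begin{enumerate}
\item[(i)] Let $\theta_0\in\Theta$ be fixed. The WLE is strongly consistent if $\epsilon\to0$ and $nh^p\to\infty$. It is efficient if $\sqrt n\,\epsilon\to0$ and $nh^{2p}\to\infty$.
\item[(ii)] Let $\theta_0$ vary arbitrarily in $\Theta_*$ subject to $\kappa(\Sigma_0)\le cn$, and let $h$ be fixed. The WLE is efficient if $x^pg(x)\to0$ as $x\to\infty$ and $\sqrt n\,\epsilon\log n\to0$. When $\beta=0$, the factor $\log n$ can be omitted.
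\end{enumerate}
\end{corollary}

\begin{proof}
Take $t=2\log n$ in Theorem~\ref{th:sel}. The third moments of $\I^{-1/2}u_0(Y)$ are uniformly bounded. By Lyapunov's theorem, (\ref{eq:eff}) holds as soon as $\sqrt n\,\eta\,\ell(\eta)\to0$.

In (i), take $\rho_*=\rho(\Sigma_0)$. Then $\ell$ is bounded and $\eta=O(\epsilon+n^{-1}\log n+x_n)$. Strong consistency follows from the Borel--Cantelli lemma.

In (ii) with $\beta>0$, use $\ell(\eta)\le\log(en)$ and the bound on $\alpha$ after (\ref{eq:eta}). With $\beta=0$ we need $\alpha(x)=o(\sqrt x)$. For each $\gamma>0$ we have $g(|z|^2)\le\gamma|z|^{-2p}$ outside some ball. Hence $\alpha(x)\le O(x)+\int\min(\gamma|z|^{-2p},x)\,dz=O(x)+C\sqrt{\gamma x}$.
\end{proof}

\begin{remark}\label{re:kernel}
For fixed $\theta_0$ and $\epsilon=0$, the kernel may be any fixed bounded density on $\T^p$. Indeed $V$, $1/m_0$ and $\nabla s_\tau$ are then bounded. For $t\ge\log n$, Hoeffding's inequality, conditionally on $Y_i$, gives $\max_i|\delta_n(Y_i;\theta_0)|\le C\sqrt{t/n}$ with probability at least $1-2e^{-t}$. For small $t/n$ this yields $D\le Ct/n$ and the bounds of Lemma~\ref{le:det}(ii), which are the only facts about the kernel used above. So Theorems~\ref{th:main} and~\ref{th:sel} hold with $\eta=t/n$ and constants depending on $\theta_0$ and the kernel. In particular, the WLE is strongly consistent and efficient.
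\end{remark}

\subsection{Sharpness of the conditions}

The three conditions on $g$, $\epsilon$ and $\kappa(\Sigma_0)$ in Corollary~\ref{co:eff}(ii) are sharp in the following sense.

\begin{theorem}\label{th:sharp}
In (i) and (ii), let $\mu_0=0$ and $H=\Sigma_0=e^{-2\sqrt n}I_p$.
\begin{enumerate}
\item[(i)] Let $\beta=0$, $\liminf_{x\to\infty}\{-xg'(x)/g(x)\}>p/2$ and $\epsilon=0$. If $x^pg(x)\not\to0$, the WLE is not efficient.
\item[(ii)] In the WN model, if $\sqrt n\,\epsilon\log n\not\to0$, there are $\epsilon$-contaminations under which the WLE is not efficient.
\item[(iii)] Let $p\ge2$. For every $n$ and every estimator $\theta^*$ there is $\theta_0\in\Theta_*$ with $\kappa(\Sigma_0)\le Cn$ such that, on clean data, $\Pr(\|\theta^*-\theta_0\|_{\Sigma_0}<1/3)\le2^{-n}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\tau_1=(0,I_p)$ be the direction of scale, so that
\begin{equation}\label{eq:scale}
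\tau_1^\top\nabla\log f_0(z)=-p/2-|z|^2g'(|z|^2)/g(|z|^2).
\end{equation}
In both constructions below $\eta\to0$ for $t=\log n$. By (\ref{eq:lin}), efficiency would then imply $\Pr(\tau_1^\top\Psi(0)>0)\to1/2$. We contradict this along a subsequence.

(i) There are $R,\gamma>0$ such that (\ref{eq:scale}) is at least $2\gamma$ for $|z|\ge R$. Thus $c(1+x)^{-L}\le g(x)\le Cx^{-p/2-2\gamma}$, and $\max_i|Z_i|\le n^{1/\gamma}$ with probability tending to one. On this event, uniformly in $i$,
\[
\sum_{\lambda\in\Lambda\setminus\{0\}}f_0(Z_i+\lambda)=O(e^{-p\sqrt n})=o(f_0(Z_i)).
\]
Hence $m_0(Y_i)\det S\le2g(|Z_i|^2)$. Since $\nabla\log f_0$ is bounded, also $\tau_1^\top u_0(Y_i)\ge\gamma$ whenever $|Z_i|\ge R$.

By (A1), $f_0(z-x)\le\{2(1+|x|^2)\}^Lf_0(z)$, so $K_H*m_0\le Cm_0$. The contribution of $Y_i$ itself gives $(K_H*P_n)(Y_i)\ge c/(n\det S)$. By (A3) there is therefore $c_2>0$ such that $W(s_0(Y_i))\le1/2$ whenever $ng(|Z_i|^2)\le c_2$.

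Take a sequence $x\to\infty$ along which $x^pg(x)\ge c$, and put $n=\lfloor c_2/g(x)\rfloor$. Then
\[
\Pr(|Z|^2\ge x)\ge cx^{p/2}g(2x)\ge c\sqrt{g(x)}\ge cn^{-1/2}.
\]
So, with probability tending to one, the points with $|Z_i|\ge R$ contribute at least $cn^{-1/2}$ to $P_n\{(1-W(s_0))\tau_1^\top u_0\}$.

If $|Z_i|<R$, then $(K_H*m_0)(Y_i)\ge c/\det S$, while $K_H\le C/\det S$. Hence $\E\{\delta_n(Y_i;\theta_0)^2\mid Z_i\}\le C/n$. As $1-w(\delta)\le C\delta^2$, these points contribute $O_P(1/n)$. Thus $\sqrt n\,\tau_1^\top\Psi(0)\le\sqrt n\,\tau_1^\top P_n^0u_0-c$ with probability tending to one, and the central limit theorem gives the contradiction.

(ii) For some $\gamma>0$ and along a subsequence, we may replace the first $k=\lfloor\gamma\sqrt n/\log n\rfloor$ observations. Reset $\epsilon=k/n$ and move them to a point $y_*$ with $d(y_*)^2=\log(1/\epsilon)$. Let $P'$ be the empirical measure of the others. Put $K=K_{\Sigma_0/2}$, $F=K*m_0$ and $F_\epsilon=(1-\epsilon)F+\epsilon K(\cdot-y_*)$.

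Completing the square gives $\varphi_{I_p/2}(z-z_*)\le3^{p/2}e^{|z_*|^2/2}\varphi_{3I_p/2}(z)$. After wrapping, $K(\cdot-y_*)\le C\epsilon^{-1/2}F$, so $\Hel(F_\epsilon,F)\le\int(F_\epsilon-F)^2/F\le C\epsilon^{3/2}$. By convexity, $\Hel(K*P_n,F_\epsilon)\le\Hel(K*P',F)$. Lemmas~\ref{le:det} and~\ref{le:hel} now give $D=O_P(n^{-3/4})$. Since $\max_iV(y_i)=O_P(\log n)$,
\[
\Psi(0)=(1-\epsilon)P'u_0+\epsilon u_0(y_*)+o_P(n^{-1/2}).
\]
The number $\tau_1^\top u_0(y_*)$ is an average of $(|z|^2-p)/2$ over $\Lambda_{y_*}$, so it is at least $\{\log(1/\epsilon)-p\}/2$. Hence $\liminf\sqrt n\,\epsilon\,\tau_1^\top u_0(y_*)\ge\gamma/4$, which gives the contradiction.

(iii) We use the shears of \citet{CJ} and count how many are needed. Let $\sigma=2\pi/\rho_*$, $U_l=I_p+le_1e_2^\top$ and $\theta_l=(0,\Sigma_l)$ with $\Sigma_l=\sigma^2U_lU_l^\top$, where $e_1,e_2$ are coordinate vectors. Then $\rho(\Sigma_l)=\rho_*$. The densities differ by automorphisms of the torus, so they have a common maximum $A/(2\pi)^p$. Let $1\le l\le\lceil(2A)^n\rceil$, so that $\kappa(\Sigma_l)\le Cn$.

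For $k=e_1-le_2$ we have $k^\top\Sigma_{l'}k=\sigma^2\{1+(l-l')^2\}$. If $\|\theta-\theta_l\|_{\Sigma_l}<1/3$, then $k^\top\Sigma k<4\sigma^2/3$. The same condition for $l'\ne l$ forces the reverse inequality. So the events $\{\|\theta^*-\theta_l\|_{\Sigma_l}<1/3\}$ are disjoint. Under $\theta_l$, the $l$th event has at most $A^n$ times its probability under the uniform law. These probabilities sum to at most $A^n$, and one of them is at most $2^{-n}$.
\end{proof}

\begin{remark}
The Student generator with $\nu$ degrees of freedom has $g(x)\asymp x^{-(\nu+p)/2}$. The WLE is thus efficient uniformly in the concentration exactly when $\nu>p$. For the wrapped Cauchy model it is efficient at each fixed parameter, but not uniformly, even on the circle.
\end{remark}

\subsection{Fitting based on unwrapped data}

AGS also replace the wrapped score by the linear score at the most likely unwrapping, and recommend this for sufficiently concentrated data. Theorem~\ref{th:main} allows us to say how concentrated. Let $u_\tau^c(y)$ be $\nabla_\tau\log f_\tau(z)$ evaluated at a maximizer $z\in\Lambda_y$ of $f_\tau$, and put $\Psi^c(\tau)=P_n\{W(s_\tau)u_\tau^c\}$. This is their WCEM-torus estimating function. It is discontinuous, so we allow approximate roots.

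\begin{theorem}\label{th:cem}
Consider the WN model in the setting of Corollary~\ref{co:eff}(ii), with $\epsilon=0$ and $\rho_n=\rho(\Sigma_0)$. For a small enough constant $r$, let $\check\tau$ satisfy $|\check\tau|\le r$ and $\Psi^c(\check\tau)=o_P(n^{-1/2})$.
\begin{enumerate}
\item[(i)] If $\liminf\rho_n^2/\log n>4$, such sequences exist and all of them are efficient.
\item[(ii)] If $\limsup\rho_n^2/\log n<4$, then $\sqrt n\,|\check\tau|\to\infty$ in probability.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For $0<r'\le r$ let $\Delta=\sup_{|\tau|\le r'}|u_\tau^c-u_\tau|$. A maximizer $z$ minimizes $q_\tau$ over $\Lambda_y$, so $v(z)\le CV(y)$ and $\Delta\le CV$. If $|Z|<\rho_n/2$, then $Z$ is the shortest point of $\Lambda_Y$. In that case both $u_\tau(Y)$ and $u^c_\tau(Y)$ differ from $\nabla\log f_\tau(Z)$ by at most
\[
C\sum_{\lambda\in\Lambda\setminus\{0\}}v(Z+\lambda)\frac{f_\tau(Z+\lambda)}{f_\tau(Z)}\le C\sum_{\lambda\in\Lambda\setminus\{0\}}\frac{(ve^{Cr'v}f_0)(Z+\lambda)}{f_0(Z)} .
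\]
The translates of $\{|z|<\rho_n/2\}$ by $\Lambda$ are disjoint. Integration and a Chernoff bound give
\[
\E\Delta\le C\,\E\big\{v(Z)e^{Cr'v(Z)};\,|Z|\ge\rho_n/2\big\}=O\big(e^{-(1-C'r')\rho_n^2/8}\big),
\]
where $C'$ does not depend on $r'$. Fix $r<1/C'$. With $r'=r$ we get $\Psi(\check\tau)=o_P(1)$, so $\check\tau=o_P(1)$ by (\ref{eq:inv}). Now take $r'$ so small that $\E\Delta=o(n^{-1/2})$. Then $\Psi(\check\tau)=o_P(n^{-1/2})$, and (\ref{eq:inv}) gives $\check\tau-\hat\tau=o_P(n^{-1/2})$. The same bound shows that $\hat\tau$ is itself an approximate root.

(ii) Let $d_\tau^2(y)=\min_{\Lambda_y}q_\tau$. The inner product of $\Psi^c(\tau)$ with $(0,I_p+T)$ is $P_n\{W(s_\tau)(d_\tau^2-p)\}/2$. Both $|d_\tau^2-d^2|$ and $|W(s_\tau)-W(s_0)|$ are at most $C|\tau|V$. Also $P_n\{(1-W(s_0))V\}\le LD\max_iV(Y_i)=o_P(n^{-1/2})$. Hence
\[
p-\E d(Y)^2=O_P(n^{-1/2})+O_P(1)\,|\check\tau| .
\]
Let $\lambda$ be a shortest nonzero vector of $\Lambda$, and $\Phi$ the standard normal distribution function. Since $d(Y)\le\min(|Z|,|Z-\lambda|)$,
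\[
p-\E d(Y)^2\ge\E(2\lambda^\top Z-\rho_n^2)_+\ge2\rho_*\{1-\Phi(\rho_n/2+1)\}.
\]
For some $\gamma>0$ and all large $n$, this is at least $n^{-1/2+\gamma}$.
\end{proof}

For $\Sigma_0=\sigma^2I_p$ we have $\rho_n=2\pi/\sigma$, and the threshold is $\sigma^2=\pi^2/\log n$.

\appendix

\section{Score bounds for wrapped elliptical models}
\label{app:a}

\begin{proof}[Proof of Lemma~\ref{le:score}]
The balls of radius $\rho_*/2$ around the points of $\Lambda_y$ are disjoint. So, for nonincreasing $\psi\ge0$,
\begin{equation}\label{eq:pack}
\sum_{z\in\Lambda_y}\psi(|z|)\le C\int_{\R^p}\psi\big((|x|-\rho_*/2)_+\big)dx\le C\psi(0)+C\int_{\R^p}\psi(|x|)\,dx .
\end{equation}
For $|\tau|\le1/2$, $1+q_\tau(z)$ is comparable to $1+|z|^2$, and the first three derivatives of $q_\tau$ in $\tau$ are at most $C(1+|z|^2)$. By (A1) and the chain rule, $|\partial_\tau^k\log f_\tau|\le Cv$ and $|\partial_\tau^kf_\tau|\le Cv^kf_\tau$ for $k=1,2,3$.

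If $\beta=0$, (A1) gives $f_\tau\le Cf_0$. If $\beta>0$, it gives $ce^{-Cv}\le f_\tau\le Ce^{-2c_0v}$ for some $c_0>0$. In both cases (\ref{eq:pack}) allows termwise differentiation of $m_\tau$, with derivatives bounded in $y$. Differentiating $\int m_\tau=1$ gives the two identities. Moreover
\[
|\partial_\tau^km_\tau(y)|/m_\tau(y)\le C\,\Pi v^k,
\]
where $\Pi$ is the probability measure on $\Lambda_y$ proportional to $f_\tau$. The score bounds follow if $\Pi v^k\le CV^k$, which is trivial for $\beta=0$.

For $\beta>0$, (\ref{eq:pack}) gives $\sum_{\Lambda_y}e^{c_0v}f_\tau\le C$, and the shortest point gives $\sum_{\Lambda_y}f_\tau\ge ce^{-CV}$. As $v\ge V(y)$ on $\Lambda_y$, this proves the density bounds. It also gives $\Pi e^{c_0v}\le Ce^{CV}$, so $\Pi(v>CV/c_0+x)\le Ce^{-c_0x}$. Since $V\ge1$, we obtain $\Pi v^k\le CV^k$. Finally $V(Y)\le v(Z)$, and $v(Z)$ has an exponential moment.
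\end{proof}

\section{Information and trigonometric moments}
\label{app:b}

\citet[Proposition 2.1]{CJ} use trigonometric moments to prove identifiability and positive information at a fixed WN parameter. To obtain uniform bounds we adapt the frequencies to $\Sigma_0$.

\begin{proof}[Proof of Lemma~\ref{le:info}]
Every lattice in $\R^p$ has a basis with $\prod_j|\lambda_j|\le2^{p(p-1)/4}|\det(\lambda_1,\dots,\lambda_p)|$ \citep[Section 1]{LLL}. Take such a basis of $\Lambda$, and let $\xi_1,\dots,\xi_p\in S\Z^p$ satisfy $\xi_j^\top\lambda_l=2\pi1\{j=l\}$. Put $R_j=\lceil|\lambda_j|\rceil$ and $\zeta_j=R_j\xi_j$.

Let $A$ be the matrix with columns $\lambda_j/R_j$. Their lengths lie in $[\min(\rho_*,1/2),1]$, so $|\det A|\ge c$. Hence $(\zeta_1,\dots,\zeta_p)=2\pi(A^{-1})^\top$ and its inverse have norm at most $C$. Let $\Xi$ consist of the $\zeta_j$ and their pairwise sums. Then $c\le|\xi|\le C$ on $\Xi$ and, by polarization,
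\begin{equation}\label{eq:frame}
|b|\le C\max_j|\zeta_j^\top b|,\qquad|T|\le C\max_{\xi\in\Xi}|\xi^\top T\xi| .
\end{equation}
For $\xi=Sk$ we have
\begin{equation}\label{eq:chi}
e^{-ik^\top\mu_0}\chi_k(\theta(\tau))=e^{i\xi^\top b}\,\phi\big(\sqrt{|\xi|^2+\xi^\top T\xi}\big).
\end{equation}
Differentiation at the origin in the direction $\tau$ gives
\[
\E\big\{e^{ik^\top(Y-\mu_0)}\tau^\top u_0(Y)\big\}=i\phi(|\xi|)\,\xi^\top b+\frac{\phi'(|\xi|)}{2|\xi|}\,\xi^\top T\xi .
\]
The left side has modulus at most $(\tau^\top\I\tau)^{1/2}$. By (A2) and (\ref{eq:frame}), $\tau^\top\I\tau\ge c|\tau|^2$. The upper bound follows from Lemma~\ref{le:score}.

For the second claim write $\theta=\theta(\tau)$. Adding a vector of $\Lambda$ to $b$, we may assume $|\xi_j^\top b|\le\pi$ for all $j$. The inverse of $\phi$ is Lipschitz on compact subsets of $(0,1)$. Comparing moduli in (\ref{eq:chi}) therefore gives $|\xi^\top T\xi|\le C\gamma$ on $\Xi$.

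Comparing phases at $\xi=l\xi_j$ gives $|e^{il\xi_j^\top b}-1|\le2\gamma/\phi(|\zeta_j|)\le C\gamma<1$ for $1\le l\le R_j$. So each $l\xi_j^\top b$ lies within $\pi/3$ of $2\pi\Z$, and by induction on $l$ it lies within $\pi/3$ of zero. Taking $l=R_j$ gives $|\zeta_j^\top b|\le C\gamma$, and (\ref{eq:frame}) completes the proof.
\end{proof}

\end{document}
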